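\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\T}{\mathsf T}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hnu}{\widehat\nu}
\newcommand{\hf}{\widehat f}
\newcommand{\hg}{\widehat g}
\newcommand{\hh}{\widehat h}

\title{Uniform Convergence of Empirical Sinkhorn Potentials\\
from a Single Ratio Inequality}
\author{Claude}
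\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belomestny proved that empirical Sinkhorn potentials converge uniformly,
modulo constants, at the rate $n^{-1/2}$. The constant is exponential in the
inverse regularization $1/\eps$ in general, and polynomial under complexity
and residual-stability assumptions. We derive both theorems, at full strength,
from one algebraic inequality for the ratio of the maximum to the minimum of a
positive function. The inequality treats a change of potential and a change of
marginal at the same time, and it removes the Birkhoff--Hopf theorem from the
argument. The only result we quote without proof is Hoeffding's inequality.
The same argument lowers the exponential factor in the deterministic stability
bound from $e^{3\osc(c)/\eps}$ to $e^{\osc(c)/\eps}$, where $c$ is the cost,
and this exponent is optimal.
\end{abstract}

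\section{Introduction}

Fix compact metric spaces $\cX,\cY$ with Borel probability measures $\mu,\nu$,
a continuous cost $c:\cX\times\cY\to\R$, and $\eps>0$. We write $\rho h$ for
$\int h\dd\rho$ and $\osc(h)$ for $\max h-\min h$. For $h\in C(\cY)$ and
$u\in C(\cX)$, set
\[
 \T_\nu h(x)=-\eps\log\nu\bigl(e^{(h-c(x,\cdot))/\eps}\bigr),\qquad
 \T_\mu u(y)=-\eps\log\mu\bigl(e^{(u-c(\cdot,y))/\eps}\bigr).
\]
Let $\hmu$ and $\hnu$ be the empirical measures of $n$ independent draws from
$\mu$ and from $\nu$. The population and empirical Sinkhorn potentials are the
continuous solutions of
\begin{equation}\label{eq:system}
 f=\T_\nu g,\quad g=\T_\mu f
 \qquad\text{and}\qquad
 \hf=\T_{\hnu}\hg,\quad \hg=\T_{\hmu}\hf .
\end{equation}
We use nothing about them except these equations, and we omit $\eps$ and $n$
from the notation. The loss is the quotient distance
$d_\infty([u],[v])=\inf_{t\in\R}\|u-v-t\|_\infty=\frac12\osc(u-v)$.

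The main result of Belomestny \cite{Belomestny} bounds $d_\infty([\hf],[f])$
in two regimes: an exponential theorem \cite[Theorem~3.6]{Belomestny} and a
polynomial theorem \cite[Theorem~4.4]{Belomestny}. The deterministic part of
the proofs uses a nonexpansiveness lemma, the Birkhoff--Hopf theorem, and a
separate perturbation estimate for each regime. The probabilistic part quotes
symmetrization and the inequalities of Dudley and McDiarmid.

The argument becomes shorter if the logarithm is taken last. Put
\[
 R(h):=\frac{\max e^{h/\eps}}{\min e^{h/\eps}},
 \qquad\text{so that}\qquad
 R(-h)=R(h),\quad d_\infty([u],[v])=\frac\eps2\log R(u-v).
\]
The function $e^{(f-\hf)/\eps}$ is the product of an empirical mean with
expectation one and a weighted average of $e^{(\hg-g)/\eps}$. An average is at
least the minimum of what is averaged, and averages with comparable weights
are close to each other. These two facts show that averaging contracts $R-1$,
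and no contraction of $\log R$ is needed.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove a ratio inequality (Lemma~\ref{lem:ratio}) that replaces all
the deterministic ingredients just listed. Each of the two theorems follows
by applying it twice, together with a chaining bound that we derive from
Hoeffding's inequality. No hypothesis is added, and the universal constants
are explicit.

\item The same two applications give a stability bound with the optimal
constant (Corollary~\ref{cor:sharp}). On the weak-interaction class of
\cite{Belomestny}, this improves the factor $\eps^{1-5\gamma}$ to
$\eps^{1-3\gamma}$, up to a logarithm (Corollary~\ref{cor:weak}).
\end{enumerate}
The sufficient criteria, the discrete class and the minimax lower bounds of
\cite{Belomestny} are separate results, which we do not revisit.

\section{Literature overview}

\paragraph{Statistical estimation of the potentials.}
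Parametric rates for entropic transport costs are proved in
\cite{Genevay,MenaNilesWeed}, and $L^2$ rates for the potentials in
\cite{RigolletStromme,GNS}. For smooth costs and one sampled marginal, Luise
et al.\ \cite{Luise} obtained the rate $n^{-1/2}$ in sup norm. Like
\cite{Belomestny}, and like the stability analysis of Deligiannidis et al.\
\cite{DDD}, they work with Hilbert's projective metric, which is $\log R$ in
our notation.

\paragraph{Contraction by positive kernels.}
The observation that positive averaging shrinks oscillations goes back to
Markov and Doeblin. Hopf \cite{Hopf} found the factor $(M-1)/(M+1)$ for a
kernel with values in $[1,M]$, and Birkhoff \cite{Birkhoff} found the
contraction factor for the projective metric. Elementary proofs of the full
theorem are given in \cite{EvesonNussbaum,CohenFausti}. A projective
contraction can also be obtained by differentiating $\T_\nu$ along a segment,
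as in \cite{Vialard}.

\paragraph{Stability of matrix scaling.}
Comparing the extreme ratios of two scalings is Sinkhorn's method for proving
uniqueness \cite{Sinkhorn}. Landa \cite[Lemma~9]{Landa} turned it into a
sup-norm stability bound for positive matrices, through a longer argument and
with different constants. Duan, Lyu and Powell \cite[Theorem~2.5]{DLP} allow
zero entries when the perturbation is small, using linearization and a
fixed-point argument.

\paragraph{Positioning of the present work.}
The two theorems are Belomestny's. So are the separation of sampling error
from stability and the evaluation of the population residual at $\hf$. The
two-line computation \eqref{eq:interval}--\eqref{eq:length} below recovers
Hopf's constant, and Lemma~\ref{lem:chain} is the classical chaining of
Kolmogorov and Dudley \cite{Dudley}. We claim no novelty for either. Our
contribution is the joint perturbation inequality for $R$, and the observation
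that it closes on itself and gives exactly the constant of \cite{Belomestny}.
The saving is largest for the exponential theorem. The original deduction of
the polynomial theorem was already short, and here it needs no lemma of its
own.

\section{Parametric Rates with Exponential Dependence}

\subsection{The Ratio Inequality and Empirical Processes}

Put
\[
 C_c=\osc(c),\qquad M=e^{C_c/\eps},\qquad B=M^2,\qquad
 \tau=\frac{M-1}{M+1}=\tanh\frac{C_c}{2\eps}.
\]
The normalized sections attached to $h\in C(\cY)$ and $u\in C(\cX)$ are
\[
 r^h_x(y)=e^{(\T_\nu h(x)+h(y)-c(x,y))/\eps},\qquad
 s^u_y(x)=e^{(u(x)+\T_\mu u(y)-c(x,y))/\eps}.
\]
They satisfy $\nu r^h_x=\mu s^u_y=1$, so their sampling errors are
\[
 Z_\nu(h)=\sup_{x\in\cX}|\hnu r^h_x-1|,\qquad
 Z_\mu(u)=\sup_{y\in\cY}|\hmu s^u_y-1|.
\]

\begin{lemma}\label{lem:ratio}
For any probability measure $\hnu$ on $\cY$ and any $h,\hh\in C(\cY)$,
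\begin{equation}\label{eq:ratio}
 \frac{1-Z_\nu(h)}{1+Z_\nu(h)}\,R\bigl(\T_{\hnu}\hh-\T_\nu h\bigr)
 \le 1+\tau\bigl(R(\hh-h)-1\bigr).
\end{equation}
The same holds with $(\cX,\mu,\hmu)$ in place of $(\cY,\nu,\hnu)$.
\end{lemma}

For a class $\cF$ of bounded Borel functions, let $N(t)$ be the least number
of closed sup-norm balls of radius $t$, with bounded Borel centers, that cover
$\cF$. Set $\Gamma(\cF)=\int_0^\infty\sqrt{\log N(t)}\dd t$. If $\cF$ is
bounded by $b$, then $N(t)=1$ for $t\ge b$. Thus $\Gamma(\cF)$ is at most the
entropy integral $\int_0^b\sqrt{\log(2N(t))}\dd t$ used in \cite{Belomestny}.

\begin{lemma}\label{lem:chain}
Suppose that $\|h\|_\infty\le b$ for all $h\in\cF$ and that
$\Gamma(\cF)<\infty$. Let $P_n$ be the empirical measure of $n$ independent
draws from $P$, and let $\delta\in(0,1)$. On an event of probability at least
$1-\delta$,
\[
 \sup_{h\in\cF}|(P_n-P)h|\le
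 \frac{12}{\sqrt n}\Bigl[\Gamma(\cF)+b\sqrt{\log(2/\delta)}\Bigr].
\]
\end{lemma}

\subsection{The Exponential Theorem}

\begin{assumption}\label{ass:entropy}
The numbers $\Gamma_\nu=\Gamma(\{r^g_x:x\in\cX\})$ and
$\Gamma_\mu=\Gamma(\{s^f_y:y\in\cY\})$ are finite.
\end{assumption}

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass:entropy}, let $\delta\in(0,1)$ and put
\[
 q_\rho=\frac{12}{\sqrt n}\Bigl[\Gamma_\rho+B\sqrt{\log(4/\delta)}\Bigr],
 \qquad \rho\in\{\mu,\nu\}.
\]
For every $n\ge1$, with probability at least $1-\delta$,
\[
 d_\infty([\hf],[f])\le\frac{\eps B}{1-\tau^2}(\tau q_\mu+q_\nu),\qquad
 d_\infty([\hg],[g])\le\frac{\eps B}{1-\tau^2}(\tau q_\nu+q_\mu).
\]
\end{theorem}

This is \cite[Theorem~3.6]{Belomestny}, with the value $12$ for its universal
constant $C_{\mathrm D}$. The Lipschitz condition imposed there on $c$ is not
needed. The proof also gives the following bound, which is much smaller when
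$\eps$ is small.

\begin{corollary}\label{cor:sharp}
Let $\Delta=d_\infty([\hf],[f])\vee d_\infty([\hg],[g])$. For arbitrary
probability measures $\hmu,\hnu$ in \eqref{eq:system},
\begin{equation}\label{eq:sharp}
 1-e^{-2\Delta/\eps}\le(M+1)\bigl(Z_\mu(f)\vee Z_\nu(g)\bigr).
\end{equation}
For each $M>1$, the constant $M+1$ is the best possible. In the setting of
Theorem~\ref{thm:exp}, with probability at least $1-\delta$,
\begin{equation}\label{eq:improved}
 \Delta\le(\eps+2C_c)\,e^{C_c/\eps}\,(q_\mu\vee q_\nu).
\end{equation}
\end{corollary}

\begin{remark}
The prefactor $\eps B/(1-\tau^2)$ in Theorem~\ref{thm:exp} is at least
$\eps e^{3C_c/\eps}/4$. The optimality in Corollary~\ref{cor:sharp} concerns
the deterministic inequality \eqref{eq:sharp}. We do not claim that
\eqref{eq:improved} is minimax optimal in $\eps$.
\end{remark}

\section{Parametric Rates with Polynomial Dependence}

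\subsection{Complexity and Stability Assumptions}

Write $\Phi=\T_\nu\T_\mu$. Following \cite{Belomestny}, fix a nonrandom set
$\mathcal U\subset C(\cX)/\R$ with $[f]\in\mathcal U$ and, almost surely,
$[\hf]\in\mathcal U$. Define
\[
 \mathcal S_\mu=\{s^u_y:[u]\in\mathcal U,\ y\in\cY\},\qquad
 \mathcal S_\nu=\{r^{\T_\mu u}_x:[u]\in\mathcal U,\ x\in\cX\}.
\]

\begin{assumption}\label{ass:complexity}
Both classes are bounded by $E_0\eps^{-a}$, and
$\Gamma(\mathcal S_\mu)+\Gamma(\mathcal S_\nu)\le A_0\eps^{-p}\sqrt{H_\eps}$.
Here $A_0,E_0<\infty$, $p\ge a\ge0$ and $H_\eps\ge1$.
\end{assumption}

\begin{assumption}\label{ass:stability}
For some $K_0<\infty$ and $r\ge0$, every $[u]\in\mathcal U$ satisfies
\[
 d_\infty([u],[f])\le K_0\eps^{-r}d_\infty([u],[\Phi u]).
\]
\end{assumption}

\subsection{The Polynomial Theorem}

\begin{theorem}\label{thm:poly}
Under Assumptions~\ref{ass:complexity} and~\ref{ass:stability}, let
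$\delta\in(0,1)$ and put
\[
 \eta=\frac1{\sqrt n}
 \Bigl[A_0\eps^{-p}\sqrt{H_\eps}+E_0\eps^{-a}\sqrt{\log(4/\delta)}\Bigr].
\]
If $12\eta\le1/2$, then with probability at least $1-\delta$,
\[
 d_\infty([\hf],[f])\le32K_0\,\eps^{1-r}\eta .
\]
For $\eps\le1$, the right-hand side is at most
\[
 32K_0(A_0+\sqrt2E_0)\,\eps^{1-r-p}\sqrt{\frac{H_\eps+\log(1/\delta)}{n}} .
\]
\end{theorem}

This contains \cite[Theorem~4.4]{Belomestny}, with the value $32$ for its
universal constant $C$. In particular, $H_\eps\lesssim\eps^{-k}$ gives the
power $\eps^{1-r-p-k/2}$.

\section{A Verifiable Model Class}

The weak-interaction class of \cite[Definition~5.1]{Belomestny} is as follows.
Let $0<\eps\le1$, and suppose that $\cX$ and $\cY$ can each be covered by
$(1+D/t)^{\mathfrak d}$ balls of radius $t$, for every $t>0$. Suppose also that
\[
 c(x,y)=a_\eps(x)+b_\eps(y)+\eps\ell_\eps(x,y),\qquad
 \osc(\ell_\eps)\le W:=A+\gamma\log(1/\eps),
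\]
where $\ell_\eps$ is Lipschitz in each variable with constant
$L:=L_0\eps^{-q}$.

\begin{corollary}\label{cor:weak}
For $\delta\in(0,1)$, let
$\Lambda=1+\sqrt{\mathfrak d\{1+\log(1+2DL)\}}+\sqrt{\log(4/\delta)}$.
In any such model, with probability at least $1-\delta$,
\[
 d_\infty([\hf],[f])\le
 12(1+2W)\,e^{3A}\eps^{1-3\gamma}\,\Lambda\,n^{-1/2}.
\]
\end{corollary}

Since $1+2W\le e^{2W}=e^{2A}\eps^{-2\gamma}$, this implies the bound
$Ce^{5A}\eps^{1-5\gamma}\Lambda n^{-1/2}$ of \cite[Theorem~5.4]{Belomestny}.

\section{Conclusion}

Both uniform rates come from writing one Sinkhorn half-step as a sampling
factor times an average. Applied at the population potentials, this gives two
linear inequalities, whose solution is the exponential theorem. Applied at the
empirical potential, it bounds the population residual and gives the
polynomial theorem. Residual stability remains a hypothesis of the second
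result, as it is in \cite{Belomestny}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Write $Z=Z_\nu(h)$. We may assume $Z<1$, since otherwise the left-hand side of
\eqref{eq:ratio} is nonpositive. Adding a constant to $\hh$ changes neither
side, so we may also assume $\min(\hh-h)=0$. Then
$e^{(\hh-h)/\eps}=1+\omega w$, where $\omega=R(\hh-h)-1$ and $w$ is a
continuous function with values in $[0,1]$. By the definition of $r^h_x$,
\begin{equation}\label{eq:factor}
 e^{(\T_\nu h-\T_{\hnu}\hh)(x)/\eps}
 =\hnu\bigl(r^h_x(1+\omega w)\bigr)
 =(\hnu r^h_x)\,\bigl(1+\omega m(x)\bigr),
 \qquad m(x):=\frac{\hnu(r^h_xw)}{\hnu r^h_x}.
\end{equation}
Up to a factor depending only on $x$, the weight $r^h_x$ equals $e^{h/\eps}$
times the function $e^{(\max c-c(x,\cdot))/\eps}$, which takes values in
$[1,M]$. Hence, with $\alpha=\hnu(e^{h/\eps}w)$ and
$\beta=\hnu(e^{h/\eps}(1-w))$,
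\begin{equation}\label{eq:interval}
 \frac{\alpha}{\alpha+M\beta}\le m(x)\le\frac{M\alpha}{M\alpha+\beta}
 \qquad\text{for every }x\in\cX.
\end{equation}
The length of this interval is
\begin{equation}\label{eq:length}
 \frac{(M^2-1)\alpha\beta}{(M+1)^2\alpha\beta+M(\alpha-\beta)^2}
 \le\frac{M-1}{M+1}=\tau .
\end{equation}
So the factor $1+\omega m$ in \eqref{eq:factor} is at least $1$ and has
oscillation at most $\tau\omega$. Its maximum is therefore at most
$1+\tau\omega$ times its minimum. The other factor lies in $[1-Z,1+Z]$.
Multiplying the two ratios gives \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Hoeffding's inequality \cite{Hoeffding} states that, for a bounded Borel
function $\xi$ and $\lambda>0$,
\[
 \Prob\Bigl(\sqrt n\,|(P_n-P)\xi|>\|\xi\|_\infty\sqrt{2\lambda}\Bigr)
 \le2e^{-\lambda}.
\]
For $j\ge0$, let $t_j=2^{-j}b$ and fix a $t_j$-net of size $N_j=N(t_j)$, taking
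$\{0\}$ for $j=0$. For $h\in\cF$, let $h_j$ be a nearest point of the $j$th
net. Then $h=\sum_{j\ge1}(h_j-h_{j-1})$ uniformly. At level $j$ there are at
most $N_j^2$ distinct increments, each of norm at most $3t_j$. Apply
Hoeffding's inequality to each of them with
$\lambda_j=2\log N_j+(j+1)\log(2/\delta)$. The failure probabilities sum to at
most $\sum_{j\ge1}2(\delta/2)^{j+1}\le\delta$. If none of the bounds fails,
then every $h\in\cF$ satisfies
\[
 \sqrt n\,|(P_n-P)h|\le\sum_{j\ge1}3t_j\sqrt{2\lambda_j}
 \le6\sum_{j\ge1}t_j\sqrt{\log N_j}
 +3b\sqrt{2\log(2/\delta)}\sum_{j\ge1}2^{-j}\sqrt{j+1}.
\]
The first sum on the right is at most $2\Gamma(\cF)$, because $N(t)\ge N_j$ on
$[t_j/2,t_j]$. The second is at most $\sqrt3$, by Jensen's inequality and
$\sum_{j\ge1}2^{-j}(j+1)=3$. Finally, $3\sqrt6\le12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Changing $x$ multiplies the integrand in $\T_\nu h(x)$ by at most $M$, and
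likewise for the other transforms. Each potential in \eqref{eq:system}
therefore has oscillation at most $C_c$. In particular, $R_f:=R(\hf-f)$ and
$R_g:=R(\hg-g)$ are at most $B$.

Apply Lemma~\ref{lem:ratio} to the pairs $(g,\hg)$ and $(f,\hf)$. By
\eqref{eq:system} and the inequality $(1-Z)/(1+Z)\ge1-2Z$, valid for all
$Z\ge0$,
\begin{equation}\label{eq:pair}
 R_f-1\le\tau(R_g-1)+2Z_\nu(g)R_f,\qquad
 R_g-1\le\tau(R_f-1)+2Z_\mu(f)R_g .
\end{equation}
Bound $R_f$ and $R_g$ by $B$ in the last terms, and substitute the second
inequality into the first. This gives
\[
 d_\infty([\hf],[f])=\frac\eps2\log R_f\le\frac\eps2(R_f-1)
 \le\frac{\eps B}{1-\tau^2}\bigl(\tau Z_\mu(f)+Z_\nu(g)\bigr),
\]
and symmetrically for $\hg$.

Each section $r^g_x$ or $s^f_y$ has mean one, and its logarithm has oscillation
at most $2C_c/\eps$. It is thus bounded by $B$. Two applications of
Lemma~\ref{lem:chain}, each with tolerance $\delta/2$, show that
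$Z_\mu(f)\le q_\mu$ and $Z_\nu(g)\le q_\nu$ with probability at least
$1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By symmetry, assume $R_f\ge R_g$, so that $R_f=e^{2\Delta/\eps}$. The first
inequality in \eqref{eq:pair} gives $(1-\tau)(1-1/R_f)\le2Z_\nu(g)$. Since
$2/(1-\tau)=M+1$, this proves \eqref{eq:sharp}. From $1-e^{-t}\ge t/(1+t)$ and
$\Delta\le C_c$, the left-hand side of \eqref{eq:sharp} is at least
$2\Delta/(\eps+2C_c)$. As $M+1\le2M$, the bound \eqref{eq:improved} holds on
the event of the preceding proof.

For optimality, take $\cX=\cY=\{+1,-1\}$, $c(x,y)=C_c\mathbf 1_{\{x\ne y\}}$,
and $\mu,\nu$ uniform. Then $f$ and $g$ are constant, and
$r^g_x(y)=s^f_y(x)=1+\tau xy$. For $1<\theta<M$, let
\[
 t=\frac{\theta-\theta^{-1}}{2M-\theta-\theta^{-1}}\in(0,1),\qquad
 \hmu(+1)=\hnu(-1)=\frac{1+t}2 .
\]
Put $\hf(x)=\frac\eps2x\log\theta$ and $\hg(y)=-\frac\eps2y\log\theta$. The
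matrix $e^{(\hf(x)+\hg(y)-c(x,y))/\eps}$ is proportional to
$\left(\begin{smallmatrix}M&\theta\\ \theta^{-1}&M\end{smallmatrix}\right)$.
Its two row means under $\hnu$ and its two column means under $\hmu$ all
coincide, because $(1+t)(M-\theta)=(1-t)(M-\theta^{-1})$. After a constant is
added to $\hg$, the pair $(\hf,\hg)$ therefore solves \eqref{eq:system}. Here
$e^{2\Delta/\eps}=\theta$ and $Z_\mu(f)=Z_\nu(g)=\tau t$. The two sides of
\eqref{eq:sharp} are thus $1-\theta^{-1}$ and $(M-1)t$, and their ratio tends
to $1$ as $\theta\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $z=12\eta\le1/2$. Apply Lemma~\ref{lem:chain} to $\mathcal S_\mu$ and to
$\mathcal S_\nu$, each with tolerance $\delta/2$. Since $[\hf]\in\mathcal U$
almost surely, both $Z_\mu(\hf)$ and $Z_\nu(\T_\mu\hf)$ are at most $z$ with
probability at least $1-\delta$. On this event, apply Lemma~\ref{lem:ratio}
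first to the pair $(\T_\mu\hf,\hg)$ and then to the pair $(\hf,\hf)$. Using
\eqref{eq:system} and $\tau\le1$, we get
\[
 R(\hf-\Phi\hf)\le\frac{1+z}{1-z}\,R(\hg-\T_\mu\hf)
 \le\Bigl(\frac{1+z}{1-z}\Bigr)^2 .
\]
Now $\log\frac{1+z}{1-z}\le\frac{2z}{1-z^2}\le\frac83z=32\eta$, so
Assumption~\ref{ass:stability} yields
\[
 d_\infty([\hf],[f])\le K_0\eps^{-r}\,\frac\eps2\log R(\hf-\Phi\hf)
 \le32K_0\eps^{1-r}\eta .
\]
The last assertion follows from $\eps^{-a}\le\eps^{-p}$ and
$\log(4/\delta)\le2\bigl(H_\eps+\log(1/\delta)\bigr)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Subtracting $a_\eps$ from $f,\hf$ and $b_\eps$ from $g,\hg$ gives solutions of
\eqref{eq:system} for the cost $\eps\ell_\eps$, with the same errors. So assume
$c=\eps\ell_\eps$. Then $C_c\le\eps W$ and $B\le e^{2W}$.

By \eqref{eq:system}, $f/\eps$ is $L$-Lipschitz, so $\log r^g_x(y)$ is
$2L$-Lipschitz in $x$. Since $r^g_x\le B$, the map $x\mapsto r^g_x$ is
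$2BL$-Lipschitz in sup norm. Its image therefore satisfies
$N(Bt)\le((1+2DL)/t)^{\mathfrak d}$ for $0<t\le1$. By Jensen's inequality,
\[
 \Gamma_\nu\le B\int_0^1\sqrt{\mathfrak d\log\frac{1+2DL}{t}}\dd t
 \le B\sqrt{\mathfrak d\{1+\log(1+2DL)\}},
\]
and the same bound holds for $\Gamma_\mu$. Hence
$q_\mu\vee q_\nu\le12e^{2W}\Lambda n^{-1/2}$, and \eqref{eq:improved} gives
$\Delta\le12\eps(1+2W)e^{3W}\Lambda n^{-1/2}$, which is the stated bound.
\end{proof}

\end{document}
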